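# Sharp Hölder Conditions on the Activation Functions for Cyclic and Almost-Cyclic Learning with Momentum

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Backpropagation with restarted momentum is studied for networks with one hidden layer. Wang, Yang, and Wu proved that the gradient of the error tends to zero if the weights stay bounded, the learning rates are square summable but not summable, the momentum coefficients are square summable, and the activation functions have locally Lipschitz derivatives. We keep the other hypotheses and determine how far the last one can be weakened. If the conclusion is to hold for every sequence of sample orders, local Hölder continuity with exponent 1/2 suffices, and no smaller exponent does. For a fixed order with nonincreasing learning rates, the exact exponent is 1/3. It returns to 1/2 when either of these two restrictions is dropped. The counterexamples are networks of the same architecture with specially constructed activation functions and schedules.**

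*Index Terms*— **Activation function, almost-cyclic, backpropagation, counterexample, cyclic, Hölder continuity, momentum.**

## I. Introduction

Incremental backpropagation usually runs in cycles, each of which uses every training sample once. The learning is cyclic if all cycles use the same order, and almost-cyclic if the order may change [2]. Convergence proofs for either scheme need some smoothness of the activation functions, and this requirement has been lowered several times. Bounded second derivatives are assumed in [3], and bounded Lipschitz derivatives in [4]. Wang, Yang, and Wu [1] need only locally Lipschitz derivatives. Their theorem allows a momentum term that is restarted in each cycle, and it treats both schemes under identical hypotheses.

Later work on nonconvex finite sums has relaxed other assumptions. For Lipschitz gradients, the classical condition $\sum\eta_m^2<\infty$ on the learning rates [5] can be replaced by $\sum\eta_m^3<\infty$ [6], also when momentum is carried across cycles [7]. He *et al.* [8] let the smoothness constant grow with the gradient. Li [9] finds a threshold for Hölder continuous *Hessians*, which concerns rates for strongly convex problems.

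Hölder continuous *gradients*, with exponent $\alpha$, have been studied for the batch method [12] and for independent sampling [10], [11]. The latter results require $\sum\eta_m^{1+\alpha}<\infty$, so they cover all square-summable rates only when $\alpha=1$. We know of no earlier result that identifies the smoothness needed by cyclic or almost-cyclic learning.

A lower bound faces an obstacle. If the critical values of the error have empty interior, then bounded gradient iterations with vanishing, nonsummable steps and vanishing gradient errors approach the stationary set [13]. A counterexample must therefore violate the conclusion of Sard's theorem, as the functions of Whitney [14] and Grinberg [15] do. Pathological iterations are known for nonsmooth objectives designed freely in several variables [16], [17]. In a network, only the data and two functions of one variable can be designed.

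Our contributions are the following. All of them concern bounded weight sequences.

1) *With the learning rates and momentum coefficients of [1], convergence for all orders is guaranteed exactly when the modulus of continuity assumed for the derivatives is $O(\sqrt t)$.*

Sufficiency is a short adaptation of the standard argument for gradient methods with errors [5]. Necessity is shown by networks with one input and nine hidden neurons.

2) *For cyclic learning with nonincreasing rates, the exact Hölder exponent is 1/3.*

The standard argument stops at 1/2. We evaluate each sample error at the point where that sample is used, and control the resulting cross terms by a method of Young [18]. For exponents in $[1/3,1/2)$ and nonincreasing rates, every fixed order thus gives convergence, while a changing order can fail.

3) *The corresponding summability exponents of the learning rates are also sharp.*

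When the products of the rates and momentum coefficients are summable, the best exponent for arbitrary orders is $1+2\alpha$. For cyclic learning with nonincreasing rates and $\alpha<1/2$, it is $(1+\alpha)/(1-\alpha)$. For $\alpha>1/2$, the same scheme converges under the cubic condition of [6], without Lipschitz gradients.

Section II describes the algorithms, Section III states the theorems, and Section IV proves them. Section V lists what remains open.

## II. Cyclic and Almost-Cyclic Learning with Restarted Momentum

The network has $p$ inputs, $n$ hidden neurons with activation $g$, and one output neuron with activation $f$. Its weights are $\mathbf w=(\mathbf u,\mathbf v_1,\dots,\mathbf v_n)$, where $\mathbf u\in\mathbb R^n$ and $\mathbf v_i\in\mathbb R^p$. For samples $(\mathbf x^j,O^j)$, $0\le j<J$, put

$$E_j(\mathbf w)=\frac12\Big(O^j-f\Big(\sum_{i=1}^n u_i\,g(\mathbf v_i\cdot\mathbf x^j)\Big)\Big)^2,\qquad E=\sum_{j=0}^{J-1}E_j. \tag{1}$$

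Cycle $m$ uses a permutation $\pi_m$, a learning rate $\eta_m$, and a momentum coefficient $\mu_m$. It starts at $\mathbf w^{m,0}=\mathbf w^m$, computes

$$\begin{aligned}\mathbf w^{m,1}&=\mathbf w^{m,0}-\eta_m\nabla E_{\pi_m(0)}(\mathbf w^{m,0}),\\ \mathbf w^{m,j+1}&=\mathbf w^{m,j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{m,j})+\mu_m(\mathbf w^{m,j}-\mathbf w^{m,j-1})\end{aligned} \tag{2}$$

for $1\le j<J$, and ends at $\mathbf w^{m+1}=\mathbf w^{m,J}$. This is the algorithm of [1]. In cyclic learning, $\pi_m$ does not depend on $m$.

*Remark:* As in the theorem of [1], a guarantee for almost-cyclic learning means a guarantee for every sequence $\{\pi_m\}$.

## III. Main Results

*Modulus of Continuity:* A modulus is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $h$ has modulus $\omega$ if, on each bounded interval, $|h(t)-h(t')|\le C\omega(|t-t'|)$ for some $C$. When $\omega(t)=t^\alpha$, we call $h$ locally $\alpha$-Hölder.

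For $0<\alpha<1$ and $q>1$, we use these assumptions:

- (A1) $f'$ and $g'$ are locally $\alpha$-Hölder;
- (A2) $\eta_m>0$, $\sum\eta_m=\infty$, and $\sum\eta_m^q<\infty$;
- (A3) $\{\mu_m\}$ is nonnegative and bounded, and $\sum\eta_m\mu_m<\infty$;
- (A4) all $\mathbf w^{m,j}$ lie in a compact set $\Omega$;
- (A5) each coordinate projection of $\{\mathbf w\in\Omega:\nabla E(\mathbf w)=0\}$ has empty interior.

**Theorem 3.1:** Let (A1)–(A4) hold. Suppose that either

a) $q\le1+2\alpha$, with arbitrary orders; or

b) the learning is cyclic, $\{\eta_m\}$ is nonincreasing, $\alpha\ne1/2$, and $q\le\min\{3,(1+\alpha)/(1-\alpha)\}$.

Then

$$\lim_{m\to\infty}\max_j\|\nabla E(\mathbf w^{m,j})\|=0. \tag{3}$$

If (A5) holds as well, the weights converge to a stationary point.

**Theorem 3.2:** Let $1<q\le3$. In each of the cases below, there are a network with $p=1$, $f\in C^\infty$, and $g'$ of modulus $\omega$, a training set, and a sequence (2) with $\mu_m=0$, such that (A2) and (A4) hold but

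$$\limsup_{m\to\infty}\|\nabla E(\mathbf w^m)\|\ge\tfrac12. \tag{4}$$

a) The modulus $\omega$ is any one with $\limsup_{t\to0}\omega(t)^2/t^{q-1}=\infty$. The learning is almost-cyclic, the rates are nonincreasing, and $n=9$.

b) The modulus is as in a). The learning is cyclic, the rates need not be monotone, and $n=9$.

c) The modulus is $t^\alpha$, for any $\alpha\in(0,1)$ with $q>(1+\alpha)/(1-\alpha)$. The learning is cyclic, the rates are nonincreasing, and $n$ depends on $\alpha$ and $q$.

**Corollary 3.3:** Consider all networks (1) and all bounded sequences (2) with $\eta_m>0$, $\mu_m\ge0$, $\sum\eta_m=\infty$, $\sum\eta_m^2<\infty$, and $\sum\mu_m^2<\infty$.

1) The assumption that $f'$ and $g'$ have modulus $\omega$ guarantees (3) if and only if $\omega(t)=O(\sqrt t)$ as $t\to0$. The criterion is unchanged if we restrict only to cyclic learning, or only to nonincreasing rates.

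2) Under both restrictions, (A1) guarantees (3) if and only if $\alpha\ge1/3$.

Indeed, (A3) holds here by the Cauchy–Schwarz inequality. The corollary follows from Theorem 3.1 with $\alpha=1/2$ or $\alpha=1/3$, and from Theorem 3.2, all with $q=2$.

We add some comments. Theorem 3.1 covers activations such as $\max\{t,0\}^{1+\alpha}$, which [1] excludes. Theorem 3.2 concerns smoothness classes and does not assert failure for these particular functions. In its examples, the total error $E$ is $C^2$ on a box containing all the iterates, so the failure comes from the roughness of individual sample errors. The examples refute (3), for which [1] does not assume (A5), and they are not claimed to satisfy (A5).

## IV. Proofs

Sections A and B prove Theorem 3.1, and Sections C and D prove Theorem 3.2. The letter $C$ denotes constants that may change from line to line.

### A. Convergence for Arbitrary Orders

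By (A1) and (A4), each $\nabla E_j$ is bounded and $\alpha$-Hölder on a ball containing $\Omega$. On this ball,

$$E_j(\mathbf w')\le E_j(\mathbf w)+\nabla E_j(\mathbf w)\cdot(\mathbf w'-\mathbf w)+C\|\mathbf w'-\mathbf w\|^{1+\alpha}. \tag{5}$$

Put $\mathbf p_j^m=\nabla E_{\pi_m(j)}(\mathbf w^{m,j})$ and $\mathbf d^m=\sum_{j<J}\mathbf p_j^m$. Since $\mu_m$ is bounded and the momentum is restarted, every step in cycle $m$ is $O(\eta_m)$. Hence

$$\mathbf w^{m,j}=\mathbf w^m-\eta_m\sum_{k<j}\mathbf p_k^m+O(\eta_m\mu_m),\qquad 0\le j\le J, \tag{6}$$

$$\|\mathbf d^m-\nabla E(\mathbf w^m)\|\le C\eta_m^\alpha. \tag{7}$$

For every $\varepsilon>0$, the weighted arithmetic–geometric mean inequality gives

$$(\eta_m\|\mathbf d^m\|)^{1+\alpha}\le\varepsilon\eta_m\|\mathbf d^m\|^2+C_\varepsilon\eta_m^{(1+\alpha)/(1-\alpha)}. \tag{8}$$

**Lemma 4.1:** If (A1)–(A4) hold and $\sum\eta_m\|\mathbf d^m\|^2<\infty$, then the conclusions of Theorem 3.1 hold.

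*Proof:* By (A2) and (7), $\liminf\|\nabla E(\mathbf w^m)\|=0$. Suppose that the upper limit exceeds $3\varepsilon>0$. Then there are infinitely many disjoint ranges $[k,l)$ such that the gradient norm exceeds $3\varepsilon$ at $k$, is at least $2\varepsilon$ on the range, and is below $2\varepsilon$ at $l$.

Uniform continuity of $\nabla E$ bounds $\|\mathbf w^l-\mathbf w^k\|$, and hence $\sum_{k\le m<l}\eta_m$, away from zero. By (7), $\|\mathbf d^m\|\ge\varepsilon$ on all late ranges. This contradicts the hypothesis. Since $\mathbf w^{m,j}-\mathbf w^m\to0$, (3) follows.

Each coordinate of the weights is a bounded sequence whose increments tend to zero, so its limit points form an interval [1, Lemma 4.3]. By (3), this interval lies in the corresponding projection of the stationary set. Under (A5), it is a single point. ∎

*Proof of Theorem 3.1 a):* By (7), $\nabla E(\mathbf w^m)\cdot\mathbf d^m\ge\frac12\|\mathbf d^m\|^2-C\eta_m^{2\alpha}$. Since $(1+\alpha)/(1-\alpha)\ge1+2\alpha$, (5), (6), and (8) yield

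$$E(\mathbf w^{m+1})\le E(\mathbf w^m)-\tfrac14\eta_m\|\mathbf d^m\|^2+C(\eta_m^{1+2\alpha}+\eta_m\mu_m).$$

Sum over $m$ and apply Lemma 4.1. ∎

### B. Convergence for a Fixed Order

The next lemma uses Young's argument of deleting partition points [18].

**Lemma 4.2:** Let $\rho_0,\dots,\rho_{N-1}\ge0$ have sum $V$. Let $\mathbf y_0,\dots,\mathbf y_N$ satisfy

$$\|\mathbf y_k\|\le C_0,\qquad\|\mathbf y_l-\mathbf y_k\|\le C_0\Big(\sum_{k\le m<l}\rho_m\Big)^\alpha\quad(k<l),$$

and let $\mathbf y'_0,\dots,\mathbf y'_N$ satisfy the same bounds. Then, with $C$ depending only on $C_0$ and $\alpha$,

$$\Big|\sum_{m<N}\mathbf y_m\cdot(\mathbf y'_{m+1}-\mathbf y'_m)\Big|\le\begin{cases}C(1+N^{1-2\alpha}V^{2\alpha}),&\alpha<1/2,\\ C(1+V),&\alpha>1/2.\end{cases}$$

*Proof:* To an integer partition of $[0,N]$, associate the sum of $\mathbf y_k\cdot(\mathbf y'_l-\mathbf y'_k)$ over its intervals $[k,l]$. If the partition has $i$ interior points, one of them, say $l$, has neighbors $k<l<k'$ with $\sum_{k\le m<k'}\rho_m\le2V/i$. Deleting $l$ changes the sum by

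$$|(\mathbf y_l-\mathbf y_k)\cdot(\mathbf y'_{k'}-\mathbf y'_l)|\le C\min\{1,V/i\}^{2\alpha}.$$

Start from the finest partition and delete all interior points. The final sum is bounded, and the total change is at most $C\int_0^N\min\{1,V/t\}^{2\alpha}dt$. This gives both estimates. ∎

*Proof of Theorem 3.1 b):* Relabel the samples so that $\pi_m(j)=j$. Put $\gamma=\min\{1,\alpha/(1-\alpha)\}$. We may assume $q=1+2\gamma$. Let $\Delta$ denote the forward difference in $m$, and set

$$\rho_m=\max_{j<J}\|\Delta\mathbf w^{m,j}\|,\qquad b_m=\eta_m-\eta_{m+1}+\eta_m\mu_m+\eta_{m+1}\mu_{m+1}.$$

Then $\sum b_m<\infty$, and (6) gives

$$\Delta\mathbf w^{m,j}=-\eta_m\mathbf d^m-\eta_m\sum_{k<j}\Delta\mathbf p_k^m+O(b_m). \tag{9}$$

Because the order is fixed, $\|\Delta\mathbf p_k^m\|\le C\rho_m^\alpha$. Using $C\eta_m\rho_m^\alpha\le\rho_m/2+C'\eta_m^{1/(1-\alpha)}$ in (9), we get

$$\rho_m\le C\big(\eta_m\|\mathbf d^m\|+\eta_m^{1/(1-\alpha)}+b_m\big).$$

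Since $1/(1-\alpha)\ge1+\gamma$, this estimate and (8) imply, for every $\varepsilon>0$,

$$\rho_m^{1+\alpha}+\eta_m^\gamma\rho_m\le\varepsilon\eta_m\|\mathbf d^m\|^2+C_\varepsilon(\eta_m^q+b_m). \tag{10}$$

In place of $E(\mathbf w^m)$, consider $\Phi_m=\sum_{j<J}E_j(\mathbf w^{m,j})\ge0$. By (5) and (9),

$$\Delta\Phi_m\le-\eta_m\|\mathbf d^m\|^2-\eta_m\sum_{k<j<J}\mathbf p_j^m\cdot\Delta\mathbf p_k^m+C(\rho_m^{1+\alpha}+b_m). \tag{11}$$

Fix $M$. Split $[0,M)$ into the blocks $I$ on which $\bar\eta/2<\eta_m\le\bar\eta$, where $\bar\eta$ is an integer power of two. Let $N=|I|$ and $V=\sum_{I}\rho_m$. Lemma 4.2 bounds every partial sum of $\mathbf p_j^m\cdot\Delta\mathbf p_k^m$ within $I$. Since the rates are nonincreasing, Abel summation bounds the sum weighted by $\eta_m$ by $\bar\eta$ times the same quantity. When $\alpha<1/2$, we also have

$$\bar\eta N^{1-2\alpha}V^{2\alpha}=(\bar\eta^qN)^{1-2\alpha}(\bar\eta^\gamma V)^{2\alpha}\le\bar\eta^qN+\bar\eta^\gamma V.$$

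Thus, in both ranges of $\alpha$,

$$\Big|\sum_{m\in I}\eta_m\,\mathbf p_j^m\cdot\Delta\mathbf p_k^m\Big|\le C\bar\eta+C\sum_{m\in I}(\eta_m^q+\eta_m^\gamma\rho_m). \tag{12}$$

The values $\bar\eta$ of the blocks add up to at most $4\eta_0$. Sum (11) over $m<M$, insert (12), and apply (10) with small $\varepsilon$. The result is

$$0\le\Phi_M\le C-\tfrac12\sum_{m<M}\eta_m\|\mathbf d^m\|^2,$$

with $C$ independent of $M$. Lemma 4.1 finishes the proof. ∎

### C. Construction of the Networks

We build an error surface with routes that descend once with a large gradient and then climb back with an arbitrarily small gradient. Pairs of rough samples, which cancel in $E$, will steer the weights along these routes.

Let $Q=[1/2,2]^n\times[-4,4]^n$. An *elementary term* is a function

$$H(\mathbf u,\mathbf z)=\chi\Big(\sum_{i=1}^nu_i\,g_i(z_i)\Big),$$

where $\chi\in C^\infty(0,\infty)$, each $g_i'$ has modulus $\omega$, each $g_i$ is identically zero or everywhere positive, and not all $g_i$ are zero. Concavity gives $t\le C\omega(t)$ on bounded intervals, so $C^2$ functions $g_i$ are smooth enough.

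**Lemma 4.3:** Given elementary terms $H_0,\dots,H_{J-1}$, there are a training set and a network with $p=1$, $f\in C^\infty$, and $g'$ of modulus $\omega$ such that, in the coordinates $z_i=v_i-12i$, each $E_j-H_j$ is constant on $Q$.

*Proof:* Let $\chi_j$ and $g_{ij}$ be the functions defining $H_j$. The range of $\sum_iu_ig_{ij}(z_i)$ on $Q$ is a compact interval $I_j\subset(0,\infty)$. Choose $k_j>0$ so that the intervals $k_jI_j$ are disjoint.

Take $x^j=(3n)^j$ and $O^j=0$. The intervals $x^j[12i-5,12i+5]$ are pairwise disjoint. Using smooth cutoffs, we can therefore choose $g$ with

$$g(x^j(12i+t))=k_jg_{ij}(t),\qquad|t|\le4.$$

For a large constant $C$, choose a smooth $f$ equal to $\sqrt{2(\chi_j(t/k_j)+C)}$ on $k_jI_j$. Then $E_j=H_j+C$ on $Q$. ∎

Fix an integer $D\ge1$, and let $B=2^M$ be the least power of two exceeding $3^{D+1}$. Fix a nondecreasing $\sigma\in C^\infty$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Gamma$ be the union of the middle-third Cantor set with $(-\infty,0]\cup[1,\infty)$. The following is a version of the classical construction in which a sum of Cantor sets of critical values fills an interval [15].

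**Lemma 4.4:** There is $\varphi\in C^{D+1}(\mathbb R)$, vanishing on $(-\infty,0]$, with $|\varphi'(t)|\le C\operatorname{dist}(t,\Gamma)^D$, such that every $\theta\in[0,1)$ can be written as

$$\theta=\frac1{B-1}\sum_{a=0}^{M-1}2^a\varphi(t_a),\qquad t_a\in\Gamma\cap[-1,1]. \tag{13}$$

*Proof:* On each of the $2^{k-1}$ Cantor gaps $(c,c+3^{-k})$, put

$$\varphi'(t)=(B-2)(3/B)^k\sigma'(3^k(t-c)).$$

Put $\varphi'=0$ on $\Gamma$ and $\varphi(0)=0$. Since $B>3^{D+1}$, this series of disjoint bumps converges in $C^D$. Its derivatives up to order $D$ vanish on $\Gamma$, which gives the bound on $\varphi'$.

The increment of $\varphi$ is $(B-2)B^{-k}$ across a gap of level $k$, and hence $B^{-k}$ across a retained interval of that level. For digits $\epsilon_k\in\{0,1\}$, it follows that

$$\varphi\Big(\sum_k2\epsilon_k3^{-k}\Big)=(B-1)\sum_k\epsilon_kB^{-k}.$$

To obtain (13), expand $\theta$ in base $B$ and write each digit in binary. ∎

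For each $\theta$, fix one tuple $(t_a)$ satisfying (13), called its *code*. For $\theta=0$, choose $(-1,\dots,-1)$.

Let $n=1+2DM$, and write $\mathbf z=(s,X,Y)$, where $X$ and $Y$ are $D\times M$ arrays. Define

$$F(X)=\cos\Big(\frac{2\pi}{B-1}\sum_{l=0}^{D-1}\sum_{a=0}^{M-1}2^a\varphi(X_{la})\Big),$$

$$W(\mathbf z)=(1-\sigma(s))F(X)+\sigma(s)F(Y).$$

The array $Y$ has no effect on $W$ when $s\le0$, and $X$ has none when $s\ge1$. We call that array *idle*. Let $U$ be the open set on which $|s+1|<1/2$, all $|X_{la}+1|<1/2$, and all $|Y_{la}|<2$.

**Lemma 4.5:** Let $N$ be a sufficiently large integer, $\delta=N^{-D}$, and $\delta\le\nu\le1/N$. From every point of $U$ there starts a Lipschitz curve $\xi:[0,\infty)\to[-3,3]^n$, with an associated function $G:[0,\infty)\to\mathbb R^n$ and a time $1\le T\le C/(\delta\nu)$, such that the following hold. The constants do not depend on $N$, $\nu$, or the starting point.

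1) $G$ is bounded by $C$, is $C$-Lipschitz, and vanishes on $[0,1/(2\nu)]$. Moreover, $\|\xi'+G\|\le C\nu$ almost everywhere and $\|\nabla W(\xi)-G\|\le C\delta$.

2) $\|G(t)\|\ge1$ for some $t<T$, and the ball of radius $1/4$ about $\xi(T)$ lies in $U$.

3) For each $i$, there is a positive integer $\ell_i$ such that $(\xi_i,G_i)$ has period $\ell_i/\nu$ on $[6/\nu,\infty)$. The interval $[0,(6+\ell_i)/\nu]$ splits into at most $CN^2$ intervals on which $\xi_i$ is monotone with speed at least $\nu$.

*Proof:* Put $\beta_l=(-1)^l\binom{D-1}{l}/(N+l)$ for $0\le l<D$. Their sum

$$\beta=\int_0^1t^{N-1}(1-t)^{D-1}dt=\frac{(D-1)!}{N(N+1)\cdots(N+D-1)}$$

is comparable to $\delta$. For $k\in\mathbb Z$, let row $l$ of the array $A^k$ be the code of the fractional part of $k\beta_l$. Then $F(A^k)=\cos(2\pi k\beta)$, row $l$ has period $N+l$ in $k$, and all entries of $A^0$ equal $-1$. Choose an odd $k_0$ with $1/4\le k_0\beta\le1/2$, and put $\zeta=1-F(A^{-k_0})\in[1,2]$.

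*Descent.* Let $s$ solve $s'=\nu+\zeta\sigma'(s)$ until it reaches $1$, at a time $t_0\le3/\nu$. During $[0,1/(2\nu)]$, while $s<0$, move $X$ linearly to $A^0$ and $Y$ linearly to $A^{-k_0}$. Then hold them fixed. Put $G=(-\zeta\sigma'(s),0,0)$ up to time $t_0$ and $G=0$ afterward. Since $\max\sigma'\ge1$, we have $\|G\|\ge1$ at some time.

*Ascent.* After $t_0$, let $s$ move back and forth between $-1$ and $2$ at speed $\nu$, starting upward. It alternates between stays of duration $2/\nu$ outside $(0,1)$ and crossings of duration $1/\nu$. During the $k$th stay, $k\ge1$, move the idle array linearly to $A^{-k_0+k}$. Otherwise hold the arrays fixed. At $T=t_0+(3k_0+1)/\nu$, we have $s=-1$ and $X=A^0$, and the entries of $Y$ lie in $[-1,1]$.

So far, every array entry has speed at most $6\nu$. Add to each entry a triangular wave that starts at zero and has slopes $\pm7\nu$ and period $1/(N\nu)$. Its size is below $4/N$. This defines $\xi$, and 2) follows. Property 3) holds with $\ell_i=6$ for $s$ and $\ell_i=6(N+l)$ for entries in row $l$.

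In 1), only the last estimate needs an argument. An array that is not idle has all its entries within $4/N$ of $\Gamma$. Hence $\nabla F=O(\delta)$ at that array, and the wave changes $F$ by $O(\delta)$. The remaining derivative is

$$\partial_sW=\sigma'(s)(F(Y)-F(X)).$$

It equals $-\zeta\sigma'(s)+O(\delta)$ during the first crossing. During later crossings, the arrays have consecutive indices, so it is $O(\beta+\delta)=O(\delta)$. Outside the crossings, it vanishes. ∎

We now specify the samples. Put $P=u_1\cdots u_n$ and

$$S(\mathbf u,\mathbf z)=(2P-P^2)W(\mathbf z)+\tfrac\Lambda2\|\mathbf u-\mathbf 1\|^2.$$

Since $2P-P^2=1-(1-P)^2$, we can choose $\Lambda$ so that $\|\nabla_{\mathbf u}(2P-P^2)\|\le(\Lambda-1)\|\mathbf u-\mathbf 1\|$ on $Q$.

The function $S$ is a finite sum of $C^2$ elementary terms. To see this, expand the cosine in $F$ by the addition formulas, and write each bounded factor as a difference of positive functions. Then $PW$ and $P^2W$ are linear combinations of products of factors $u_i\psi(z_i)$ with positive $\psi\in C^2$. Each product is a sum of elementary terms by the polarization identity

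$$y_1\cdots y_k=\frac1{k!}\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}\Big(\sum_{i\in I}y_i\Big)^k.$$

The terms $\frac\Lambda2(u_i-1)^2$ are already elementary. We call all these terms the *smooth samples*.

The *steering samples* come in opposite pairs. For a function $h_i$ of modulus $\omega$, let

$$R_i^\pm=\mp\log\Big(u_i\exp\int_0^{z_i}h_i(t)\,dt\Big).$$

Presenting $R_i^\pm$ with rate $\eta$ changes only $z_i$ and $u_i$:

$$z_i\mapsto z_i\pm\eta h_i(z_i),\qquad u_i\mapsto u_i\pm\eta/u_i.$$

Let $K_{i,\kappa}^\pm$ be the same pair with $h_i$ replaced by a constant $\kappa$. For each $i$, we use $R_i^\pm$ together with

- the pair $K^\pm_{i,\pi/2}$ in case a);
- the pairs $K^\pm_{i,\kappa}$ for $\kappa=10^{2i-1}$ and $\kappa=10^{2i}$ in case b);
- no further pair in case c).

All the samples add up to $S$. Each cycle presents the steering samples first, coordinate by coordinate, and then the smooth samples in a fixed order. We always keep $\sup|h_i-h_*|<1/40$, where $h_*=0$ in cases a) and b), and $h_*=1$ in case c).

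In cases a) and b), take $D=1$, so that $M=4$ and $n=9$. In case c), take integers $D\ge4$ and $\lambda$ with

$$\frac{2D}{q-1}\le\lambda\le\frac{(1-\alpha)D-3}{\alpha}. \tag{14}$$

They exist because $2/(q-1)<(1-\alpha)/\alpha$. Since $q\le3$, we have $\lambda\ge D$.

### D. Nonconvergence

It remains to choose $h=(h_1,\dots,h_n)$ and the cycles. From now on, constants, including those in $O(\cdot)$, depend only on the fixed data of Section C. They do not depend on $h$, $N$, or earlier cycles.

Suppose that a cycle starts at $(\mathbf u^m,\mathbf z^m)$ with $\|\mathbf u^m-\mathbf 1\|<1/4$ and $\mathbf z^m\in[-7/2,7/2]^n$. If its rate is below a fixed small constant, it stays in the interior of $Q$. Let $\tilde{\mathbf z}^m$ be the value of $\mathbf z$ after the steering samples. Their net effect on $\mathbf u$ is $O(\eta_m^2)$, and the smooth samples have Lipschitz gradients on $Q$. Since $|W|\le1$, the choice of $\Lambda$ gives

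$$\|\mathbf u^{m+1}-\mathbf 1\|\le(1-\eta_m)\|\mathbf u^m-\mathbf 1\|+C\eta_m^2, \tag{15}$$

$$\mathbf z^{m+1}=\tilde{\mathbf z}^m-\eta_m\nabla_{\mathbf z}S(\mathbf u^m,\mathbf z^m)+O(\eta_m^2). \tag{16}$$

For small rates, (15) preserves the bound $\|\mathbf u-\mathbf 1\|<1/4$.

Fix initial weights with $\mathbf u=\mathbf 1$ and $\mathbf z\in U$. A *run* is a finite list of cycles, with specified rates and orders, starting from these weights. It is *good for $h$* if all its iterates lie in the interior of $Q$ and it ends with $\|\mathbf u-\mathbf 1\|<1/4$ and $\mathbf z\in U$. A cycle is *steep* if $\|\nabla S\|>1/2$ at its start.

The iterates of a fixed good run depend continuously on $h$ in the uniform norm. Goodness and steepness therefore persist under sufficiently small uniform changes of $h$. For a perturbation $e=(e_1,\dots,e_n)$, write

$$\|e\|_\omega=\max_i\Big(\sup|e_i|+\sup_{t\ne t'}\frac{|e_i(t)-e_i(t')|}{\omega(|t-t'|)}\Big).$$

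**Lemma 4.6:** Let $h$ be Lipschitz with $\sup|h_i-h_*|<1/40$, let a run be good for $h$, and let $\varepsilon>0$. There are a Lipschitz $e$ with $\|e\|_\omega\le\varepsilon$ and an extension of the run that is good for $h+e$. The added cycles include a steep one and satisfy

$$\eta_m\le\varepsilon,\qquad\sum\eta_m\ge1,\qquad\sum\eta_m^q\le\varepsilon.$$

In cases a) and c), their rate is constant. In cases b) and c), they all use one order, which depends only on the case.

*Proof:* Decrease $\varepsilon$ so that every perturbation of size at most $\varepsilon$ preserves both goodness and the bound on $h_i-h_*$. Let $L$ be a Lipschitz constant of $h$. Number the added cycles from zero. Their rates will lie in $[\eta,2\eta]$ for some $\eta\le\delta$.

Let $\xi$ be a curve from Lemma 4.5 that starts at the endpoint of the old run under $h+e$. Put $t_m=\sum_{k<m}\eta_k$, and stop at the first $m$ with $t_m\ge T$. We shall maintain

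$$|z_i^m-\xi_i(t_m)|\le\delta\qquad\text{for all }i. \tag{17}$$

*Consequences of (17).* As long as (17) holds, (15) gives $\|\mathbf u^m-\mathbf 1\|\le\exp(-t_m)+C\eta$. If $G(t_m)\ne0$, then $t_m\ge N/2$, and this bound is $O(\delta)$. Whether or not $G(t_m)$ vanishes, we obtain

$$\nabla_{\mathbf z}S(\mathbf u^m,\mathbf z^m)=(2P-P^2)\nabla W(\mathbf z^m)=G(t_m)+O(\delta). \tag{18}$$

By (16) and Lemma 4.5 1),

$$\mathbf z^{m+1}=\tilde{\mathbf z}^m-\eta_mG(t_m)+O(\eta_m\delta), \tag{19}$$

$$\xi(t_{m+1})=\xi(t_m)-\eta_mG(t_m)+O(\eta_m\nu). \tag{20}$$

Estimate (20) concerns only the curve and does not require (17).

If (17) holds to the end and $N$ is large, then (18) and Lemma 4.5 2) show that the extension is good and contains a steep cycle. Also, $2\eta\le\varepsilon$, $\sum\eta_m\ge1$, and

$$\sum\eta_m^q\le C\eta^{q-1}/(\delta\nu). \tag{21}$$

It therefore suffices to ensure (17) while making $\|e\|_\omega$ and (21) small.

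*Cases a) and b).* Put

$$a=\varepsilon\omega(\eta)/4,\qquad e_i(t)=a\sin(t/\eta),\qquad N=\lceil C_1/a\rceil,\qquad\nu=\delta=1/N,$$

where $C_1$ is a large constant fixed below. Take $\eta$ sufficiently small along a sequence on which $\omega(\eta)^2/\eta^{q-1}\to\infty$. Along this sequence, $a\to0$ and (21) tends to zero. Since $q\le3$, we also have $a/\eta\to\infty$, so eventually $\eta\le\delta$. Concavity gives $\min\{1,t/\eta\}\le\omega(t)/\omega(\eta)$, and hence $\|e\|_\omega\le a+\varepsilon/2\le\varepsilon$.

We claim that, in each cycle, the signs of all the displacements $\tilde z_i^m-z_i^m$ can be prescribed, with

$$\tfrac12\eta_ma\le|\tilde z_i^m-z_i^m|\le3\eta_ma. \tag{22}$$

Write $\theta_i=z_i^m/\eta$. In case a), take $\eta_m=\eta$. For signs $\epsilon,\epsilon'$, present

$$K_{i,\pi/2}^{\epsilon},\quad R_i^{\epsilon'},\quad K_{i,\pi/2}^{-\epsilon},\quad R_i^{-\epsilon'}.$$

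The displacement is

$$\epsilon'\eta a\,[\epsilon\cos\theta_i-\sin(\theta_i+\vartheta)]+O(L\eta^2),\qquad|\vartheta|\le1/40.$$

Choose $\epsilon$ so that $|\epsilon\cos\theta_i-\sin\theta_i|\ge1$. The bracket then has absolute value in $[0.9,2]$, and its sign does not depend on $\epsilon'$. Since $L\eta/a\to0$, the choice of $\epsilon'$ proves the claim.

In case b), put $\kappa=10^{2i-1}$ and $\kappa'=10^{2i}$, and always present

$$K^+_{i,\kappa},\quad R_i^+,\quad K^-_{i,\kappa},\quad K^+_{i,\kappa'},\quad R_i^-,\quad K^-_{i,\kappa'}.$$

For $\eta_m=\tau\eta$ with $\tau\in[1,2]$, the displacement is

$$\eta_ma\,[\sin(\theta_i+\tau\kappa)-\sin(\theta_i+\tau\kappa'+\vartheta)]+O(L\eta^2),\qquad|\vartheta|\le1/20.$$

For any $\theta$, every $\tau$-interval of length $10^{1-l}$ contains one of length $10^{-l}$ on which $\sin(\theta+10^l\tau)$ has a prescribed sign and absolute value at least $1/2$. Apply this successively for $l=1,\dots,2n$, prescribing opposite signs for the two sines of each coordinate. The resulting $\tau$ proves the claim for all coordinates at once.

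In both cases, choose each displacement to oppose the current error $z_i^m-\xi_i(t_m)$, with either sign if the error is zero. By (19) and (20), the error changes by this displacement plus $O(\eta_m\delta)$. Fix $C_1$ so that the latter term is at most $\eta_ma/2$. By (22), the change never has the same sign as the error, and its size is at most $7\eta a$. The error starts at zero, so it stays at most $7\eta a\le\delta$. This proves (17).

*Case c).* Neither the order nor the rate may now vary. We store the route in $e$ instead, using the short periods in Lemma 4.5 3). For large $N$, put

$$\nu=N^{3-D},\qquad\eta_m=\eta=N^{-\lambda},\qquad r=\eta\nu,\qquad\rho=rN^{-5/2}.$$

By (14), $\eta\le\delta$ and (21) is $O(N^{-3})$. We may assume $L\eta\le\nu\le1/2$. Always present $R_i^+$ and then $R_i^-$. Our $e$ will vanish wherever $h$ was evaluated in the old run. That run is therefore unchanged, and $\xi$ can be fixed first.

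Fix a coordinate $i$ and omit its index. Write $\xi_k=\xi(k\eta)$ and $G_k=G(k\eta)$. Since $1/r$ is an integer, these pairs are periodic for $k\ge6/r$, with period $\ell/r$. Call the integers $0\le k<(6+\ell)/r$ *states*. The successor $k^+$ of a state is $k+1$, except that the last state is followed by $6/r$. Cycle $m$ is assigned the state reached from $0$ after $m$ successions.

Let $Z$ be the finite set consisting of $\xi_0$ and all arguments at which $h$ was evaluated in the old run. Put $c'_0=\xi_0+\eta h(\xi_0)$. Because $h$ is close to $1$ and $Z$ does not depend on $N$, this point is at distance at least $\eta/2\ge4\rho$ from $Z$ for large $N$. For each state $k\ge1$, we choose points $c_k,c'_k$ with

$$|c_k-\xi_k|\le r,\qquad|c'_k-\xi_k-\eta h(\xi_k)|\le r, \tag{23}$$

so that all the chosen points, including $c'_0$, are at least $4\rho$ from one another and from $Z$.

The points can be chosen one at a time. By Lemma 4.5 3), an interval of length $r$ contains $\xi_k$ for at most $CN^2$ states. The map $t\mapsto t+\eta h(t)$ is $2$-bi-Lipschitz, so the same holds for $\xi_k+\eta h(\xi_k)$. At each choice, the excluded part of the available interval thus has length at most $8\rho(CN^2+|Z|)$. For large $N$, this is less than the available length $2r$.

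Define

$$\begin{aligned}e(t)&=(c'_k-t)/\eta-h(t),&&|t-c_k|\le\rho,\quad k\ge1,\\ e(c'_k)&=(c'_k-c_{k^+}-\eta G_k)/\eta-h(c'_k),&&k\ge0.\end{aligned} \tag{24}$$

Set $e=0$ at distance at least $2\rho$ from all chosen points, and interpolate linearly on the remaining intervals. In particular, $e=0$ on $Z$.

By (20) and (23), both numerators in (24) equal $\eta h(\xi_k)+O(r)$. The arguments of $h$ in (24) are within $O(\eta)$ of $\xi_k$. Hence $|e|\le C(\nu+L\eta)\le C\nu$. Since $1/\eta+L\le2\nu/\rho$, the Lipschitz constant of $e$ is at most $C\nu/\rho$. By (14),

$$\|e\|_\omega\le C\nu\rho^{-\alpha}=CN^{3-D+\alpha(D+\lambda-1/2)}\le CN^{-\alpha/2},$$

which is at most $\varepsilon$ for large $N$.

Suppose that a cycle in state $k\ge1$ starts within $\rho$ of $c_k$. By (24), $R^+$ sends the coordinate exactly to $c'_k$. The same is true in state $0$, which occurs only once and starts at $\xi_0$. Next, $R^-$ sends it exactly to $c_{k^+}+\eta G_k$. By (19), the cycle ends within

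$$C\eta\delta=CrN^{-3}\le\rho$$

of $c_{k^+}$. Since $r+\rho\le\delta$, induction on the cycles, for all coordinates simultaneously, proves (17). ∎

*Proof of Theorem 3.2:* Start with $h_i\equiv h_*$ and the empty run. Apply Lemma 4.6 repeatedly with tolerances $\varepsilon_k\le2^{-k}/100$, each smaller than all rates used before. After step $k$, there is $r_k>0$ such that uniform changes of $h$ smaller than $r_k$ preserve the goodness of the current run and its newest steep cycle. Choose the later tolerances so that $\sum_{l>k}\varepsilon_l<r_k$ for every $k$.

The perturbations are summable in $\|\cdot\|_\omega$, so the limiting functions $h_i$ have modulus $\omega$. For these functions, the infinite run stays in the interior of $Q$ and has infinitely many steep cycles. Its rates satisfy (A2). They are nonincreasing in cases a) and c), and the order is fixed in cases b) and c).

Lemma 4.3 turns the samples into a network with the same gradients in the interior of $Q$, and hence with the same iterates. Thus (A4) holds. Since $E-S$ is constant on $Q$, the steep cycles give (4). ∎

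## V. Conclusion

With the other hypotheses of [1] unchanged, the exact Hölder exponent for weak convergence is 1/2. For cyclic learning with nonincreasing rates, it is 1/3. The two learning schemes, which [1] treats under the same assumptions, therefore need different amounts of smoothness when the rates are monotone.

Three questions remain open here. The orders in Theorem 3.2 a) are deliberately chosen, so the threshold for almost sure convergence under uniformly random orders is not determined. The examples use a rough hidden activation, and we have not determined the threshold when only the output activation is rough. Finally, we do not know whether (A5) permits smaller exponents.
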